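# Filtering beyond the Nyquist Limit from Observations on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the angular velocity of a rotation of $\mathbb R^n$ can be estimated from $k$ of its columns. The velocity is a Brownian motion, and the rotation is also driven by white noise. Both noises are isotropic, with known positive intensities. When the columns are sampled with a fixed period, the velocity typically lies far outside the Nyquist band at large times. We prove that the minimum mean square error at time $t$ is then of exact order $t^{3/4}$ for every $n\ge3$, every $k$ and every period, whereas it is of order $t$ for $n=2$. Samples of one unit vector therefore determine the whole velocity with vanishing relative error exactly when the rotation group is not commutative. A steady-state version holds for slowly varying Gauss–Markov velocities. For a Brownian velocity under continuous observation, the error has a finite limit, which we determine within a universal factor $\sqrt\pi$.

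## I. Introduction

The angular velocity of a rigid body must often be inferred from an incomplete record of its attitude. Boulanger, Said, Le Bihan and Manton [1] modeled this record as a diffusion on a Stiefel manifold, and built a particle filter on its anti-development. In their experiments with a Brownian velocity, the filter follows the signal at sampling period $0.01$ and loses it at period $0.5$. They also report that the unobserved, or vertical, component is lost when the velocity varies quickly. We ask what sampling and missing columns cost the *optimal* filter.

Related work gives approximate filters on spheres and Stiefel manifolds [2], [3], and studies attitude estimation when the velocity is known or measured [4], [5]. A deterministic velocity observer using one vector and Euler's equations appears in [6]. To our knowledge, the order of the optimal long-time error in the model of [1] was unknown, even for samples of the full attitude.

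Our main result, Theorem 1, gives this order. The obstacle is aliasing: one sampling interval reveals the rotation rates only modulo $2\pi/\delta$, where $\delta$ is the period. For $n\ge3$ there is a second source of information. The axis of a Brownian velocity of size $r$ diffuses with volatility proportional to $1/r$, so its fluctuations measure $r$. From $L$ samples this gives $r$ within $r\sqrt{r/L}$, while the velocity moves by $\sqrt L$. The two errors balance at $r^{3/4}$. We construct an estimator with this accuracy and prove that no filter has a smaller order of error. Theorem 2 treats continuous observation. For $n=3$ it shows that observing one column instead of the full attitude multiplies the limiting error by less than $1.355$, at all noise levels.

Several ideas are borrowed. Eigenvector diffusion goes back to Dyson [7], and the use of quadratic variation as an observation appears in [8]. Our volatility estimate combines Zhou's noise correction [9] with pre-averaging [10]. The resulting relative error $t^{-1/8}$ is the familiar rate for spot volatility under noise [11], [12]. The lower bounds of that theory do not apply here, because the samples also contain the rates modulo $2\pi/\delta$. We instead combine rare cycle slips with a coupling by feedback, a technique used in [13]. Section VI uses conditionally Gaussian filtering [14], which was applied to the related problem of Lagrangian tracers in [15].

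Section II collects the geometry, and Section III states the model and the main result. Sections IV and V prove the upper and lower bounds. Section VI treats continuous observation.

## II. Geometry of the rotation group

Let $1\le k\le n-1$. The Stiefel manifold $V_{n,k}=\{P\in\mathbb R^{n\times k}:P^TP=I_k\}$ has dimension $N_k=nk-k(k+1)/2$. The case $k=n-1$ amounts to the full attitude. The Lie algebra $\mathfrak g=\mathfrak{so}(n)$ has dimension $N=n(n-1)/2$ and scalar product $\langle\xi,\xi'\rangle=\frac12\operatorname{tr}\xi^T\xi'$. We write $\mathrm{Ad}_g\xi=g\xi g^T$ and $\mathrm{ad}_x\xi=[x,\xi]$. A superscript $+$ denotes the Moore–Penrose inverse. See [16] for the standard facts below.

Let $m=\lfloor n/2\rfloor$, and let $H_a$ generate the unit-speed rotation of coordinates $2a-1,2a$. The $H_a$ form an orthonormal basis of a space $\mathfrak t\cong\mathbb R^m$. Put $\mathbb T=\exp\mathfrak t$.

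Suppose $n\ge3$. The positive roots $\alpha$ are the linear forms $\lambda_a\pm\lambda_b$ with $a<b$, together with the $\lambda_a$ if $n$ is odd. Identifying forms with vectors, we have
$$\sum_\alpha\alpha(\lambda)\,\alpha=(n-2)\lambda. \tag{1}$$
Let $\mathfrak c$ be the chamber on which all these roots are positive, and $\mathcal W$ the Weyl group. Each $x\in\mathfrak g$ is conjugate to a unique $\lambda(x)\in\bar{\mathfrak c}$, and $\lambda$ is $1$-Lipschitz. The *gap* of $x$ is $\gamma(x)=\min_\alpha\alpha(\lambda(x))$. We call $x$ regular if its gap is positive. The letter $K$ always denotes a compact set of regular elements.

A *flag* is a linear map $f=\mathrm{Ad}_g|_{\mathfrak t}$ with $g\in SO(n)$. It records an ordered list of oriented planes. Flags form a compact manifold $\mathbb F\cong SO(n)/\mathbb T$, on which $\mathcal W$ acts by $f\mapsto fw$. A regular $x$ has a unique flag with $x=f(x)\lambda(x)$. For $n=3$, this is the decomposition into axis and speed.

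The space $(f\mathfrak t)^\perp$ splits into planes $\mathfrak g_\alpha(f)$, on which $\mathrm{ad}_{f\lambda}$ is $\alpha(\lambda)$ times a quarter turn. Differentiating $x=f\lambda$ gives
$$D\lambda(x)=f(x)^T,\qquad Df(x)v=\mathrm{ad}_\xi f(x)\quad\text{with }\xi=-\mathrm{ad}_x^+v. \tag{2}$$
Hence $|Df|+|D^2\lambda|\le C/\gamma$ and $|D^2f|\le C/\gamma^2$.

The Jacobian in Weyl's integration formula is $\prod_\alpha\alpha(\lambda)^2$. Therefore a random element $y$ with density at most $Ce^{-c|y|^2}$ satisfies
$$\mathbb P(\gamma(y)\le\varepsilon)\le C'\varepsilon^3. \tag{3}$$

Let $\mathcal S$ be the space of traceless symmetric matrices, with the Frobenius product and the action $\rho(g)s=gsg^T$. Define
$$\mathcal E(f)=(2\pi)^{-m}\int_{[0,2\pi]^m}\rho(\exp f\varphi)\,d\varphi\ \in\operatorname{End}\mathcal S,$$
and abbreviate $\mathcal E(f(x))$ to $\mathcal E(x)$.

**Lemma 1.** *For $n\ge3$, the map $\mathcal E$ is a covering of a compact submanifold $\mathcal O$, and its fibers are the orbits of $\mathcal W$. There are linear maps $R_\alpha(f):\operatorname{End}\mathcal S\to\mathfrak g$, smooth in $f$ and permuted when $f$ is replaced by $fw$, such that*
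$$\|R_\alpha(f(x))\,D\mathcal E(x)\|_{\rm HS}^2=2\,\alpha(\lambda(x))^{-2}. \tag{4}$$

*Proof.* At the standard flag, $\mathcal E$ is the orthogonal projection onto the elements of $\mathcal S$ that commute with $\mathbb T$. Together with $I$, these span an algebra whose minimal idempotents are the projections onto the $m$ coordinate planes and, for odd $n$, the last axis. A rotation preserves this algebra exactly when it permutes the planes, that is, when it normalizes $\mathbb T$. The first assertion follows by equivariance.

Identify $T_f\mathbb F$ with $(f\mathfrak t)^\perp$. Let $R_\alpha(f)$ be the Moore–Penrose inverse of the injective differential of $\mathcal E$, followed by the projection onto $\mathfrak g_\alpha(f)$. Then (2) gives (4). ∎

For $A\in\operatorname{End}\mathcal S$ and $\phi\in\mathbb F$, define $\operatorname{Lift}(A,\phi)$ by projecting $A$ onto $\mathcal O$ and taking the preimage nearest to $\phi$. Ties are broken measurably. By Lemma 1 there is $\varepsilon_0>0$ such that, if $|A-\mathcal E(f)|\le\varepsilon_0$, the lift is the same for all $\phi$ within $\varepsilon_0$ of $f$, and
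$$|\operatorname{Lift}(A,\phi)-f|\le C|A-\mathcal E(f)|. \tag{5}$$

## III. Filtering from sampled observations

### A. Observation model

The model of [1] is
$$dx_t=Fx_t\,dt+\sigma_b\,db_t,\qquad dP_t=(x_t\,dt+\sigma_w\circ dw_t)P_t. \tag{6}$$
Here $b,w$ are independent standard Brownian motions in $\mathfrak g$, the initial velocity $x_0$ is independent of them, and $P_0\in V_{n,k}$ is fixed. All parameters are known. For $t\in\delta\mathbb N$, put
$$e_\delta(t)=\mathbb E\,\big|x_t-\mathbb E[x_t\mid P_0,P_\delta,\dots,P_t]\big|^2.$$

We consider two regimes. In both, $\mathbb E|x_t|^2$ is of order $r^2$.

- **(B)** $F=0$, $x_0$ has a fixed Gaussian law, and $r=\sqrt t$.
- **(S)** $F=r^{-2}F_0$, where $F_0$ is fixed and its eigenvalues have negative real parts. The process $x$ is stationary, and $t\ge r^2\log r$.

**Theorem 1.** *Fix $n\ge2$, $1\le k\le n-1$ and $\sigma_b,\sigma_w,\delta>0$. In each regime there are $c,C>0$, depending on the fixed data, such that for all large $r$,*
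$$cr^{3/2}\le e_\delta(t)\le Cr^{3/2}\quad\text{if }n\ge3,$$
$$cr^2\le e_\delta(t)\le Cr^2\quad\text{if }n=2.$$
*In regime (B), these orders are $t^{3/4}$ and $t$.*

The proof occupies the rest of this section and Sections IV and V. The upper bound for $n=2$ is attained by the estimate $0$. We rescale time so that $\delta=1$. In regime (S) we may then assume $t\ge\frac12r^2\log r$.

### B. The rotation between two samples

Let $\dot U(s)=x_{t+s}U(s)$ with $U(0)=I$. Conjugation by $U$ preserves the law of the noise given $x$. Thus $P_{t+s}=U(s)W(s)P_t$, where $W$ is a Brownian motion on $SO(n)$, independent of $x$ and of the past. In particular,
$$P_{j+1}=U_jW_jP_j, \tag{7}$$
where the $W_j$ are i.i.d., independent of $x$, and have a smooth positive density. Applying the generator to linear and quadratic functions gives
$$\mathbb EW_j=c_1I,\qquad \mathbb E\rho(W_j)=c_2I,$$
with $c_1=e^{-(n-1)\sigma_w^2/2}$ and $c_2=e^{-n\sigma_w^2}$. Given $x$, the chain (7) preserves the uniform law and satisfies a uniform Doeblin condition. After $d$ steps its law is therefore within $Ce^{-cd}$ of uniform in total variation.

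Let $\mathcal F_t$ be the filtration of the whole system, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For random variables, $X=O(\varepsilon)$ means $\|X\|_{L^p}\le C_p\varepsilon$ for every finite $p$. An event is *negligible* if its probability decays faster than every power of the large parameter.

**Lemma 2.** *Let $n\ge3$ and $x_s=x_0+\sigma_bb_s+\int_0^sv_u\,du$, with $v$ bounded and adapted and $\gamma(x_0)\ge\gamma\ge1$. For $s$ in a fixed bounded interval, the solution of $\dot U=xU$, $U(0)=I$, satisfies*
$$U(s)=\exp\Big(f(x_0)\int_0^s\lambda(x_u)\,du\Big)+O(1/\gamma).$$

*Proof.* We use the integration by parts familiar from the adiabatic theorem. Write $x_s-x_0=\beta_s+\beta'_s$, with $\beta_s\in f(x_0)\mathfrak t$ and $\beta'_s$ orthogonal to that space. Put $\tilde U(s)=\exp(-sx_0-\int_0^s\beta)\,U(s)$. Then $\dot{\tilde U}=\dot\Gamma\tilde U$, where
$$\Gamma_s=\int_0^se^{-u\,\mathrm{ad}_{x_0}}\kappa_u\,du,\qquad \kappa_u=\mathrm{Ad}_{\exp(-\int_0^u\beta)}\beta'_u.$$
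The Itô process $\kappa$ has $O(1)$ coefficients and lies in the range of $\mathrm{ad}_{x_0}$. Hence
$$\Gamma_s=\mathrm{ad}_{x_0}^+\Big(\int_0^se^{-u\,\mathrm{ad}_{x_0}}d\kappa_u-e^{-s\,\mathrm{ad}_{x_0}}\kappa_s\Big)=O(1/\gamma).$$
It follows that $\tilde U(s)-I=\Gamma_s\tilde U(s)-\int_0^s\Gamma\dot\Gamma\tilde U=O(1/\gamma)$. Finally, (2) gives $f(x_0)\lambda(x_u)=x_0+\beta_u+O(1/\gamma)$. ∎

## IV. Resolving the aliasing

Let $n\ge3$. The estimator uses only the first column $p_j$ of $P_j$.

In Subsections A–C we take $F=0$ and a deterministic $x_0$ with gap at least a large number $\gamma$. Only times up to $\gamma^{19/10}$ occur. Outside a negligible event, $x$ then stays within $\gamma/4$ of $x_0$, and its gap stays above $\gamma/2$. Terms of an expansion based at a point outside this ball are set to zero. All our statistics are polynomially bounded, so negligible events do not affect the moment estimates.

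### A. Two statistics

With $s_j=p_jp_j^T-I/n$, define
$$Y_j=\frac{n(n+2)}{2c_2}\,s_{j+1}\otimes s_j,$$
$$\zeta_j=\frac{n(n+2)}{4c_1^2}\,(p_j^Tp_{j+1})\big(p_{j+2}p_{j+1}^T-p_{j+1}p_{j+2}^T\big).$$
The first measures the rotation planes. The second is correlated with changes in the rotation rates. Put $d_0=\lceil\log^2\gamma\rceil$ and $c_*=\sigma_b^2e^{-\sigma_b^2/3}$.

**Lemma 3.** *Let $\xi_j$ be either $Y_j-\mathcal E(x_j)$ or $\zeta_j$. For $0\le d\le\min(j,d_0)$ and $f=f(x_{j-d})$,*
$$\mathbb E_{j-d}\,\xi_j=O(e^{-cd}+d_0/\gamma), \tag{8}$$
$$\mathbb E_{j-d}[\zeta_j\otimes(x_{j+2}-x_{j-d})]=c_*ff^T+O(e^{-cd}+d_0^2/\gamma). \tag{9}$$
*Moreover,*
$$\sum_{j<\ell}\xi_j=\nu+O(1+\ell d_0/\gamma),\qquad \mathbb E\nu=0,\quad \nu=O(\sqrt\ell). \tag{10}$$
*For the first choice of $\xi_j$, the variable $\nu$ is $\mathcal F_\ell$-measurable.*

*Proof.* Given $x$ and $\mathcal F_{j-d}$, we may replace the law of $p_j$ by the uniform law at a cost $Ce^{-cd}$. For a uniform unit vector $p$,
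$$\mathbb E[pp^T(p^TAp)]=\frac{A+A^T+(\operatorname{tr}A)I}{n(n+2)}.$$
If $p_j$ is uniform, then $p_{j+1}$ is uniform and independent of $W_j$, so $\mathbb E[p_j\mid p_{j+1},x]=c_1U_j^Tp_{j+1}$. The conditional mean of $Y_j$ is therefore $\rho(U_j)$. That of $\zeta_j$ is the skew-symmetric part of
$$\tfrac12U_{j+1}\big(U_j+U_j^T+(\operatorname{tr}U_j)I\big).$$

By Lemma 2 and (2), up to $O(d_0/\gamma)$ we may replace $U_j$ and $U_{j+1}$ by $\exp f\varphi$ and $\exp f\varphi'$, where
$$\varphi=\int_j^{j+1}f^Tx_s\,ds,\qquad \varphi'=\int_{j+1}^{j+2}f^Tx_s\,ds.$$
Here we use that $\exp f\varphi$ is Lipschitz in $f$ uniformly in $\varphi$, by periodicity. Given $\mathcal F_{j-d}$, the pair $(\varphi,\varphi')$ is Gaussian.

The trigonometric polynomial $\rho(\exp f\varphi)$ has constant term $\mathcal E(f)$. Its other terms have means $O(e^{-cd})$, because their phases have variance at least $\sigma_b^2d$. Since $\mathcal E(x_j)-\mathcal E(f)=O(d_0/\gamma)$, this proves (8) for the first statistic.

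The expression for $\zeta_j$ becomes
$$\sum_a\sin\varphi'_a\Big(\cos\varphi_a+\sum_b\cos\varphi_b+\frac n2-m\Big)fH_a.$$
This equals $\sum_a\sin(\varphi'_a-\varphi_a)fH_a$ plus terms with phases $\varphi'_a$, $\varphi'_a+\varphi_b$, and $\varphi'_a-\varphi_b$ with $b\ne a$. Those phases have variance at least $\sigma_b^2d$. By Gaussian integration by parts, they contribute $O(e^{-cd})$ to both (8) and (9).

The remaining phase $\varphi'_a-\varphi_a$ is centered, with variance $2\sigma_b^2/3$. Its covariance with $x_{j+2}-x_{j-d}$ is $\sigma_b^2fH_a$. It contributes zero to (8) and $c_*(fH_a)\otimes(fH_a)$ to (9).

For (10), put $\mathbb E_i=\mathbb E_0$ when $i<0$, and write
$$\xi_j=\sum_{d=-1}^{d_0}(\mathbb E_{j-d+1}-\mathbb E_{j-d})\xi_j+\mathbb E_{j-d_0}\xi_j.$$
For fixed $d$, the summands are martingale differences in $j$ of size $O(e^{-cd}+d_0/\gamma)$. Burkholder's inequality shows that their total $\nu$ is $O(\sqrt\ell)$. The last terms are bounded by (8). ∎

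### B. Rotation rates from the diffusion of the planes

Let $\ell=\lceil r\rceil$ and $M=\lceil r^{1/2}\rceil$. Let $A_i$ be the average of $Y_j$ over $i\ell\le j<(i+1)\ell$. Given a flag $\phi$, put
$$\hat f_i=\operatorname{Lift}(A_i,\phi),\qquad G_i^\alpha=R_\alpha(\hat f_i)(A_{i+2}-A_i),$$
$$S_\alpha=\frac1{2\sigma_b^2M\ell}\sum_{i<M}\langle G_i^\alpha,G_{i+1}^\alpha\rangle,\qquad \hat a_\alpha=\max(S_\alpha,r^{-4})^{-1/2}.$$
In view of (1), define
$$\hat x(\phi)=\frac1{n-2}\,\hat f_0\sum_\alpha\hat a_\alpha\alpha,\qquad \hat q=\frac1{n-2}\sum_\alpha\hat a_\alpha^2.$$
For $\hat q$, take $\phi$ to be any preimage of the projection of $A_0$ onto $\mathcal O$. These statistics use the samples up to time $(M+3)\ell$.

**Proposition 1.** *Suppose $\gamma=\gamma(x_0)\ge r^{4/5}$ and $|x_0|\le r\log r$. With $\vartheta=1+|x_0|/r$,*
$$\hat x(f(x_0))-x_0=O\big(r^{3/4}(\vartheta^3+r/\gamma)\big). \tag{11}$$
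*Outside a negligible event, $\hat x(\phi)$ is the same for all $\phi$ within $\varepsilon_0/2$ of $f(x_0)$. Uniformly for $x_0\in rK$, we also have $\hat q=|x_0|^2+O(r^{7/4})$.*

*Proof.* Put $\eta=r\gamma^{-2}\log^3r$ and $f_i=f(x_{i\ell})$. Since $\gamma\le\sqrt2\,r\log r$, each of $\ell/\gamma^2$, $1/\ell$ and $d_0/\gamma$ is at most $C\eta$. Taylor's formula and (10) give
$$\mathcal E(f_{i+1})-\mathcal E(f_i)=X_i+O(\eta),\qquad A_i-\mathcal E(f_i)=X'_i+O(\eta),$$
where
$$X_i=D\mathcal E(x_{i\ell})(x_{(i+1)\ell}-x_{i\ell}),$$
$$X'_i=\frac1\ell\Big(D\mathcal E(x_{i\ell})\sum_{j=i\ell}^{(i+1)\ell-1}(x_j-x_{i\ell})+\nu_i\Big).$$
Both are martingale difference sequences along the blocks, of size $O(\sqrt\eta)$.

The flag moves by $O(r^{3/4}/\gamma)=O(r^{-1/20})$ over the whole window. Thus (5) proves the assertion about $\phi$. For these $\phi$, it also gives $\hat f_i=f_{i+j}+O(\sqrt\eta)$ for $j=0,1,2$.

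Fix $\alpha$ and put $a=\alpha(\lambda(x_0))$, so that $\gamma\le a\le\sqrt2\,\vartheta r$. Let $B_i=R_\alpha(f_i)X_i$ and $B'_i=R_\alpha(f_i)X'_i$. By (4), these martingale differences are $O(\vartheta\sqrt r/a)$. We have $\eta\le\vartheta\sqrt r/a$ for large $r$, and
$$G_i^\alpha=B_i+B_{i+1}+B'_{i+2}-B'_i+O(\eta).$$

Expand $\langle G_i^\alpha,G_{i+1}^\alpha\rangle$. The products with unequal indices form finitely many martingale difference sequences. Those with equal indices are
$$|B_{i+1}|^2+\langle B_{i+2},B'_{i+2}\rangle-\langle B_{i+1},B'_{i+1}\rangle,$$
and the last two terms telescope. By (4),
$$\mathbb E_{i\ell}|B_i|^2=2\sigma_b^2\ell\,a^{-2}\big(1+O(r^{3/4}/a)\big).$$
Burkholder's inequality now gives
$$a^2S_\alpha=1+O\big(\vartheta^2r^{-1/4}+r^{3/4}/a+\vartheta\eta a/\sqrt r\big).$$

This error is $O(r^{-1/20})$, so $a^2S_\alpha\ge1/2$ outside a negligible event. Consequently
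$$\hat a_\alpha-a=O(\vartheta^3r^{3/4}+\vartheta^3r^{3/2}\eta).$$
Since $\gamma\ge r^{4/5}$, both $\vartheta^3r^{3/2}\eta$ and the flag error $|x_0|\sqrt\eta$ are at most $Cr^{7/4}/\gamma$. Equation (11) follows from (1).

Choosing another sheet of the covering only permutes the $\hat a_\alpha$. This leaves $\hat q$ unchanged, and the last assertion follows from (1) as well. ∎

### C. Orientation and order of the planes

Proposition 1 needs the correct sheet of the covering. In particular, the statistics $Y_j$ alone have not distinguished $x$ from $-x$. We obtain a rough estimate of $x$ by correlating $\zeta$ with the increments of $|x|^2$.

Let $\ell'=\lceil r^{7/4}\rceil$ and $M'=\lceil r^{1/8}\rceil$. Let $\hat q_i$ be the statistic $\hat q$ computed from time $i\ell'$ onward. Put
$$Z_i=\sum_{j=i\ell'}^{(i+1)\ell'-2}\zeta_j,\qquad \tilde x=\frac1{2c_*M'\ell'}\sum_{i<M'}Z_i(\hat q_{i+1}-\hat q_i).$$
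For large $r$ this uses at most $2r^{15/8}$ samples.

**Proposition 2.** *Uniformly for $x_0\in rK$, we have $\tilde x=x_0+O(r^{15/16})$.*

*Proof.* Here $\gamma$ is of order $r$, so (10) gives $Z_i=O(r^{7/8})$. Throughout the window, $x_s-x_0=O(r^{15/16})$. Put $\Delta_i=x_{(i+1)\ell'}-x_{i\ell'}$. Proposition 1, applied on a compact neighborhood of $K$, yields
$$\hat q_{i+1}-\hat q_i=2\langle x_0,\Delta_i\rangle+O(r^{29/16}).$$
Therefore
$$\tilde x=\frac1{c_*M'\ell'}\sum_{i<M'}Z_i\langle x_0,\Delta_i\rangle+O(r^{15/16}).$$

For $j\ge i\ell'+d_0$, we compute $\mathbb E_{i\ell'}[\zeta_j\langle x_0,\Delta_i\rangle]$ by splitting $\Delta_i$ at times $j-d_0$ and $j+2$. The first part contributes $O(r^{7/8}d_0)$ by (8), and the last contributes zero. By (9), the middle part contributes $c_*x_0+O(r^{15/16})$, because $f(y)f(y)^Ty=y$. The first $d_0$ values of $j$ contribute $O(rd_0^{3/2})$ in total. Hence
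$$\mathbb E_{i\ell'}[Z_i\langle x_0,\Delta_i\rangle]=\ell'\big(c_*x_0+O(r^{15/16})\big).$$
The centered terms are martingale differences of size $O(r\ell')$. Their contribution to $\tilde x$ is $O(r/\sqrt{M'})=O(r^{15/16})$. ∎

### D. The complete estimator

A single use of Proposition 2 may fail when the gap is small. We therefore follow the planes over a long interval and choose the sheet by a majority vote.

In regime (B), let $t_*=\lceil r^{9/5}\rceil$. The voting times $t_1,\dots,t_J$ are the powers of two in $[t_*,t/2]$, with scales $r_i=\sqrt{t_i}$. In regime (S), take $t_i=t-i\lceil r^2\rceil$ for $1\le i\le J=\lfloor\frac14\log r\rfloor$, with $r_i=r$ and $t_*=t_J$. In both cases $J\ge c\log r$. Put $t_0=t-(M+3)\ell$.

> **Algorithm 1.**
>
> 1. For $t_*\le j\le t_0$, let $A^{(j)}$ be the average of $\lceil r^{1/10}\rceil$ consecutive values of $Y$, starting at $j$.
> 2. Let $\phi_{t_*}$ be any preimage of the projection of $A^{(t_*)}$ onto $\mathcal O$. Set $\phi_{j+1}=\operatorname{Lift}(A^{(j+1)},\phi_j)$.
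> 3. Compute $\tilde x_i$ from time $t_i$ at scale $r_i$. Choose $w_i\in\mathcal W$ with $w_i\phi_{t_i}^T\tilde x_i\in\bar{\mathfrak c}$.
> 4. Let $\hat w$ be a most frequent value among the $w_i$.
> 5. Compute $\hat x(\phi_{t_0}\hat w^{-1})$ from time $t_0$, and project it onto the ball of radius $r\log r$ about $0$.

*Proof of the upper bound in Theorem 1.* The preceding error bounds remain valid in regime (S). Indeed, start from a point of norm at most $r\log r$. Over a time $2r^{15/8}$, a driftless path satisfies
$$\int|Fx_s|^2ds\le Cr^{-17/8}\big(r^2\log^2r+\sup|b_s|^2\big).$$
The Girsanov density of the drift thus has a bounded second moment. The Cauchy–Schwarz inequality transfers every moment bound on an estimation error, and every negligible event.

*Tracking.* By (3), the probability that $\gamma(x_j)<r^{1/10}$ for some integer $j\in[t_*,t]$ is at most
$$Cr^{3/10}\sum_{j\ge t_*}j^{-3/2}\ \text{ in (B)},\qquad Cr^{3/10}r^{-1}\log r\ \text{ in (S)}.$$
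Both are at most $Cr^{-3/5}$. The event that some $|x_j|$ exceeds $r\log r$ is negligible.

Conditionally on a value of $x_j$ that satisfies these two restrictions, (2) and (10) give
$$A^{(j)}=\mathcal E(x_j)+O(r^{-1/20}),\qquad f(x_{j+1})=f(x_j)+O(r^{-1/10}).$$
Apply Markov's inequality with a high moment, a union bound, and then (5) inductively. With probability at least $1-Cr^{-3/5}$, there is a single $w_*\in\mathcal W$ such that
$$|\phi_j-f(x_j)w_*|\le Cr^{-1/40}\qquad(t_*\le j\le t_0). \tag{12}$$

*Voting.* Put $y_i=x_{t_i}/r_i$. On the event (12), and outside a negligible event, Proposition 2 gives $w_i=w_*$ whenever $y_i\in K$.

In chronological order, the $y_i$ form a Gaussian autoregression with geometrically decaying correlations and uniformly nondegenerate innovations. Their means are bounded, and their joint covariance lies between $cI$ and $CI$. Any $l$ of them therefore have joint density at most $C^l\exp(-c\sum|y_i|^2)$. They all lie outside $K$ with probability at most $\varepsilon_K^l$, where $\varepsilon_K\to0$ as $K$ exhausts the regular set. At least half of the $y_i$ lie outside $K$ with probability at most $2^J\varepsilon_K^{J/2}$. We fix $K$ so that this is at most $r^{-1}$.

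*Final error.* By (3), $\mathbb P(\gamma(x_{t_0})<r^{4/5})\le Cr^{-3/5}$. Thus, outside an event of probability $Cr^{-3/5}$, the hypotheses of Proposition 1 hold at time $t_0$ and step 5 computes $\hat x(f(x_{t_0}))$. The projection does not increase its error.

By (3), $\mathbb E(\vartheta^3+r/\gamma(x_{t_0}))^2\le C$. Hence (11) bounds the contribution of this case to the mean square error by $Cr^{3/2}$. The exceptional event contributes at most $Cr^{7/5}\log^2r$. Finally, $\mathbb E|x_t-x_{t_0}|^2\le Cr^{3/2}$. ∎

## V. A lower bound for every filter

**Proposition 3.** *Let $F=0$ and let $x_0$ be known. If $n\ge3$, suppose $x_0\in rK$ and $L=\lceil r^{3/2}\rceil$. If $n=2$, let $x_0$ be arbitrary. There is $u>0$, independent of $x_0$ and $L$, such that for large $L$ every estimator $\hat x$ based on $P_0,\dots,P_L$ satisfies*
$$\mathbb P\big(|\hat x-x_L|>u\sqrt L\big)\ge1/3.$$

*Proof.* We construct a second velocity $x'$ with nearly the same law as $x$ and nearly the same effect on the samples, but a different endpoint. Constants do not depend on $u\in(0,1]$. First let $n\ge3$.

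*Step 1: rare slips.* Let $\epsilon_j$ be Bernoulli variables with mean $p=u/\sqrt L$, independent of each other and of $x$. Put $\chi(s)=3s^2-2s$ and
$$\mu_t=2\pi\Big(\sum_{i<j}\epsilon_i+\epsilon_j\chi(t-j)\Big),\qquad j\le t\le j+1.$$
We have $\chi(0)=0$, $\chi(1)=1$ and $\int_0^1\chi=0$. So $\mu$ is continuous, $\dot\mu$ is bounded, and
$$\int_j^{j+1}\mu_t\,dt\in2\pi\mathbb Z. \tag{13}$$
For large $L$, we have $\mathbb E\mu_t^2\le Cu^2L$ on $[0,L]$. Also $\mu_L/\sqrt L\to2\pi u$ in probability.

Put $h(x)=f(x)H_1$ and $y_t=x_t+\mu_th(x_t)$. This changes the first rate and keeps the flag. However, the martingale part of $dy$ is $\sigma_b(db+\mu Dh(x)\,db)$, which has the wrong covariance.

*Step 2: correcting the covariance.* Let $\Xi_t=\mu_t\,\mathrm{ad}_{y_t}^+Dh(x_t)$. Define $Q_t\in SO(n)$ by $Q_0=I$ and the Itô equation
$$dQ=Q\Big(\sigma_b\,\Xi\,db+\frac{\sigma_b^2}2\sum_e(\Xi e)^2dt-\frac{Q-Q^T}{2r}\,dt\Big),$$
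where $e$ runs over an orthonormal basis of $\mathfrak g$. Put $\psi=\operatorname{tr}(I-Q)=|Q-I|^2$. Let $\tau$ be the first time at which $\psi_t\ge1$ or $|x_t-x_0|+|\mu_t|\ge r^{7/8}$.

Until $\tau$, set $x'=\mathrm{Ad}_Qy$. Then $\|\Xi\|\le C|\mu|/r^2$, and
$$f(x')=\mathrm{Ad}_Qf(x),\qquad \lambda(x')=\lambda(x)+\mu H_1. \tag{14}$$

The range of $Dh(x)$ lies in that of $\mathrm{ad}_y$, so $[\Xi e,y]=-\mu Dh(x)e$. This cancels the unwanted martingale term, and Itô's formula gives
$$dx'=\sigma_b\,db'+\dot\mu\,h(x')\,dt+v\,dt. \tag{15}$$
Here $db'=\mathrm{Ad}_Qdb$ defines a standard Brownian motion, and
$$\mathrm{Ad}_Q^{-1}v=\frac{\sigma_b^2}2\mu\Delta h-\frac{[Q-Q^T,y]}{2r}+\sigma_b^2\sum_e\Big(\tfrac12[\Xi e,[\Xi e,y]]+[\Xi e,e+\mu Dh\,e]\Big).$$
Thus $|v|\le C(\sqrt\psi+|\mu|/r^2)$. After $\tau$, freeze $Q$ and continue (15) with $v=0$. In (15) we multiply $h$ by $\min(1,\gamma)$, which makes it bounded and Lipschitz and changes nothing before $\tau$.

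Before $\tau$, the rotation angles $\omega_a$ of $Q$ have positive cosines. The feedback term contributes
$$\frac1{2r}\operatorname{tr}(Q^2-I)=-\frac2r\sum_a\sin^2\omega_a\le-\frac\psi r$$
to the drift of $\psi$. The remaining drift is at most $C\mu^2/r^4$. For $t\le L$, it follows that
$$\mathbb E[\psi_t;\,t<\tau]\le Cu^2Lr^{-3}\le Cu^2/L,\qquad \mathbb E\psi_{L\wedge\tau}\le C/r. \tag{16}$$
Hence $\mathbb P(\tau\le L)\to0$ and $\mathbb E\int_0^L|v|^2dt\le Cu^2$.

*Step 3: comparing the laws of the velocities.* Let $x''$ solve (15) with $v=0$ throughout. By Girsanov's theorem and Pinsker's inequality, the laws of $x'$ and $x''$ are within $Cu$ in total variation.

Let $\Theta_j$ be the Girsanov density of the drift $2\pi\chi'(t-j)h(x_t)$ on $[j,j+1]$. Averaging over the slips shows that the law of $x''$ has density
$$\prod_{j<L}\big(1+p(\Theta_j-1)\big)$$
with respect to that of $x$. Since $\mathbb E_j\Theta_j=1$ and $\mathbb E_j\Theta_j^2\le C$, its second moment is at most $(1+Cp^2)^L\le e^{Cu^2}$. The laws of $x'$ and $x$ are therefore within $Cu$.

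*Step 4: comparing the samples.* Let $U'_j$ be the rotations generated by $x'$. Apply Lemma 2 to both velocities. By (13) and (14), the two leading terms are conjugate by $Q_j$ when $\tau>j+1$. Using (16),
$$\mathbb E\Big[\sum_{j<L}|U_j-U'_j|^2;\ \tau>L\Big]\le Cu^2+CL/r^2.$$

The density of $W_j$ is smooth and positive. Given $(x,x')$, the relative entropy between the laws of $U_jW_j$ and $U'_jW_j$ is thus at most $C|U_j-U'_j|^2$. These increments are conditionally independent and determine the samples. The expected total variation distance between the two conditional laws of the samples is therefore at most $Cu+o(1)$.

*Step 5: testing.* Let $\pi_0$ be the probability that $|\lambda_1(\hat x)-\lambda_1(x_L)|\le u\sqrt L$. By Steps 3 and 4, the same estimator, applied to samples generated by $x$, satisfies
$$\mathbb P\big(|\lambda_1(\hat x)-\lambda_1(x'_L)|\le u\sqrt L\big)\ge\pi_0-Cu-o(1).$$
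By (14), the two targets differ by more than $2u\sqrt L$ with probability tending to one. Hence $2\pi_0\le1+Cu+o(1)$, and $\pi_0\le2/3$ for small $u$. Since $\lambda_1$ is $1$-Lipschitz, this proves the claim.

For $n=2$, take $x'=x+\mu H_1$ and $\lambda_1(x)=\langle H_1,x\rangle$. Then $v=0$ and $U'_j=U_j$ exactly. Steps 3 and 5 apply for every large $L$. ∎

*Proof of the lower bound in Theorem 1.* Take $L=\lceil r^{3/2}\rceil$ if $n\ge3$, and $L=\lfloor\varepsilon r^2\rfloor$ with a small fixed $\varepsilon$ if $n=2$. Reveal $\mathcal F_{t-L}$ to the estimator. With probability at least $1/2$, the point $x_{t-L}/r$ lies in a fixed compact set, which consists of regular elements if $n\ge3$.

From such a point, the drift in regime (S) changes the law on $[t-L,t]$ by at most $C\sqrt L/r\le1/6$ in total variation. Proposition 3 then gives $e_\delta(t)\ge u^2L/12$ in both regimes. ∎

## VI. Special case of continuous observation

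Let $\Pi_P$ be the orthogonal projection of $\mathfrak g$ onto the horizontal space $\{\xi:\xi P=0\}^\perp$. It has rank $N_k$. Its average over the torus is
$$\bar\Pi_P=\int_{\mathbb T}\Pi_{gP}\,dg.$$
For $P$ uniform on $V_{n,k}$, put $\theta^*_{n,k}=N^{-3/2}N_k^{1/2}\,\mathbb E\operatorname{tr}\bar\Pi_P^{-1/2}$.

Stationary random Riccati equations are studied in [17]. The upper bound of [18] assumes that the information matrix has constant conditional mean given the covariance. We make no such assumption.

**Theorem 2.** *Let $n\ge3$, $F=0$ and $\sigma_b,\sigma_w>0$, and let $x_0$ be nondegenerate Gaussian. Then*
$$\lim_{t\to\infty}\mathbb E\,\big|x_t-\mathbb E[x_t\mid P_s,\ s\le t]\big|^2=\theta\,\sigma_b\sigma_wN\sqrt{N/N_k},$$
*where*
$$1\le\theta\le\theta^*_{n,k}\le\sqrt\pi,\qquad \theta^*_{n,1}\le\sqrt{\pi/2}.$$
*For fixed $n$ and $k$, the factor $\theta$ tends to $1$ as $\sigma_b/\sigma_w^3\to0$, and to $\theta^*_{n,k}$ as $\sigma_b/\sigma_w^3\to\infty$.*

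*Proof. Step 1: the exact filter.* Put $dz=\Pi_{P_t}x_t\,dt+\sigma_w\,dw$. Then $dP=(\circ dz)P$, so $\Pi_{P_t}$ is a bounded nonanticipative functional of $z$. For a linear Gaussian signal with such an observation matrix, the conditional law is Gaussian and obeys the Kalman–Bucy equations [14, Ch. 12]. Here they read
$$d\hat x=\sigma_w^{-2}V\Pi_P(dz-\hat x\,dt),\qquad \dot V=\sigma_b^2I-\sigma_w^{-2}V\Pi_PV.$$

The vector $\Pi_P\xi$ is a linear function of $\xi P$, and in Itô form $dz\,P=dP+\frac{n-1}2\sigma_w^2P\,dt$. The equations therefore involve only $P$, and they also give the conditional law given $P$. The matrix $\Lambda=\sigma_b\sigma_wV^{-1}$ solves
$$\dot\Lambda=\kappa(\Pi_{P_t}-\Lambda^2),\qquad \kappa=\sigma_b/\sigma_w. \tag{17}$$

*Step 2: uniform moments.* The usual variational formula for (17) is
$$\langle\xi,\Lambda_t\xi\rangle=\min_{\xi_t=\xi}\Big\{\langle\xi_s,\Lambda_s\xi_s\rangle+\int_s^t\big(\kappa^{-1}|\dot\xi_u|^2+\kappa|\Pi_{P_u}\xi_u|^2\big)du\Big\}.$$
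It shows that the flow preserves order and that $\Lambda_t\ge c\,\mathcal G_t$, where $\mathcal G_t=\int_{t-1}^t\Pi_{P_u}du$.

Fix a unit $\xi$. For the first column $p$, we have $|\Pi_P\xi|\ge\|\xi p\|\ge c|e^Tp|$, where $e$ is a top singular vector of $\xi$. The factorization preceding (7) and the Gaussian heat kernel bound on the sphere give
$$\mathbb P\big(|e^Tp_{s+u}|\le\varepsilon\sqrt u\ \big|\ x,\mathcal F_s\big)\le C\varepsilon,\qquad 0<u\le1.$$

Divide $[t-1,t]$ into $l$ equal intervals. Apply Markov's inequality to the time spent in this strip during the second half of each interval. Each interval then contributes at least $c/l^2$ to $\langle\xi,\mathcal G_t\xi\rangle$ with conditional probability at least $1/2$. A net on the unit sphere of $\mathfrak g$ gives
$$\mathbb P\big(\|\mathcal G_t^{-1}\|>Cl^2\big)\le Cl^{2N}2^{-l}.$$
All moments of $\Lambda_t^{-1}$ are thus bounded for $t\ge1$.

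*Step 3: averaging.* Fix $T$ and write $f(x_{t-T})=\mathrm{Ad}_g|_{\mathfrak t}$. As $t\to\infty$, Lemma 2 and the Doeblin bound allow us to write, in probability for $s\le T$,
$$g^TP_{t-T+s}=\exp\Big(s\lambda(x_{t-T})+\int_0^s\beta\Big)\bar P_s+o(1).$$
Here $\beta$ is a Brownian motion in $\mathfrak t$, and $\bar P$ is a stationary solution of the second equation in (6) with $x=0$. Both are independent of $x_{t-T}$.

Every nonzero integer combination of the coordinates of $\lambda(x_{t-T})$ diverges in probability. By the Riemann–Lebesgue lemma, the indefinite integral of $\Pi_{g^TP_{t-T+s}}-\bar\Pi_{\bar P_s}$ tends uniformly to zero in probability. By Gronwall's lemma, (17) in this frame is approximated on $[0,T]$ by
$$\dot{\bar\Lambda}=\kappa(\bar\Pi_{\bar P_s}-\bar\Lambda^2). \tag{18}$$

Start (18) at time $-T$ from $0$ and from $2I$. As $T\to\infty$, these solutions converge monotonically to stationary solutions $\bar\Lambda_-\le\bar\Lambda_+$. Taking the expected trace in (18) shows that both satisfy
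$$\mathbb E\operatorname{tr}\bar\Lambda^2=N_k, \tag{19}$$
so they coincide. Since $\Pi\le I$, we have $\Lambda_t\le2I$ for large $t$. By comparison, the spectrum of $\Lambda_t$ converges in law to that of $\bar\Lambda$. Step 2 shows that $\bar\Lambda^{-1}$ has all moments, and that the error tends to $\sigma_b\sigma_w\mathbb E\operatorname{tr}\bar\Lambda^{-1}$.

*Step 4: bounds on the limit.* Jensen's inequality and (19) give $\theta\ge1$. For $s>0$, stationarity of $\operatorname{tr}\bar\Lambda^{-s-1}$ gives
$$\mathbb E\operatorname{tr}(\bar\Lambda^{-s-2}\bar\Pi)=\mathbb E\operatorname{tr}\bar\Lambda^{-s}.$$
Let $\mu_i$ be the eigenvalues of $\bar\Lambda$, and $a_i$ the diagonal entries of $\bar\Pi$ in its eigenbasis. The arithmetic–geometric mean inequality gives
$$\mu_i^{-s}\le\frac s{s+2}\,\mu_i^{-s-2}a_i+\frac2{s+2}\,a_i^{-s/2}.$$
By convexity, $\sum_ia_i^{-s/2}\le\operatorname{tr}\bar\Pi^{-s/2}$. Therefore
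$$\mathbb E\operatorname{tr}\bar\Lambda^{-s}\le\mathbb E\operatorname{tr}\bar\Pi^{-s/2}. \tag{20}$$
The case $s=1$ is $\theta\le\theta^*_{n,k}$.

*Step 5: the constants.* For $k=1$, we have $\bar\Pi_p\xi=\xi\mathsf D+\mathsf D\xi$, where $\mathsf D$ is the diagonal matrix obtained by averaging $pp^T$ over $\mathbb T$. Put $\varrho_a=p_{2a-1}^2+p_{2a}^2$. The eigenvalues of $\bar\Pi_p$ are $\varrho_a$ (once each), $(\varrho_a+\varrho_b)/2$ for $a<b$ (four times each), and, for odd $n$, $p_n^2+\varrho_a/2$ (twice each). Writing $p$ as a normalized Gaussian vector gives
$$\mathbb E\operatorname{tr}\bar\Pi_p^{-1/2}=\sqrt{\frac\pi2}\,\frac{\Gamma(n/2)}{\Gamma((n-1)/2)}\Big[\sqrt2\,m+2m(m-1)+\frac{8m}\pi\operatorname{arsinh}(1)\,\mathbf 1_{n\text{ odd}}\Big]. \tag{21}$$

The bracket is at most $N(1+\frac2{3n})$. Watson's inequality $\Gamma(y+1)\ge\sqrt{y+1/4}\,\Gamma(y+1/2)$ for $y\ge0$ [19] bounds the gamma ratio by $(n-1)/\sqrt{2n-1}$. Hence
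$$\theta^*_{n,1}\le\sqrt{\frac\pi2}\,\frac{n-1/3}{\sqrt{n(n-1/2)}}\le\sqrt{\frac\pi2}.$$

For general $k$, we have $\Pi_P\ge\frac12\sum_p\Pi_p$, where the sum is over the columns of $P$. Convexity of $A\mapsto\operatorname{tr}A^{-1/2}$ and the bound $N_k/N\le2k/n$ give $\theta^*_{n,k}\le\sqrt2\,\theta^*_{n,1}$. The same reduction shows that $\mathbb E\operatorname{tr}\bar\Pi^{-3/4}<\infty$.

*Step 6: the two limits.* Rescale time so that $\kappa=1$. The process $\bar P$ then runs at speed $\sigma_w^3/\sigma_b$. As this speed tends to zero, the coefficient in (18) freezes. As it tends to infinity, its time averages converge to $\mathbb E\bar\Pi=(N_k/N)I$.

The comparison of Step 3 shows that $\bar\Lambda$ converges in law to $\bar\Pi^{1/2}$ in the first case and to $(N_k/N)^{1/2}I$ in the second. Inequality (20) with $s=3/2$ supplies uniform integrability. ∎

With the full attitude, the limiting error is $\sigma_b\sigma_wN$. For $n=3$ and $k=1$, Theorem 2 and (21) show that the error is larger by a factor between
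$$\sqrt{3/2}=1.2247\ldots\qquad\text{and}\qquad\frac\pi6+\frac{2\sqrt2}3\operatorname{arsinh}1=1.3545\ldots,$$
and that neither bound can be improved.

## VII. Conclusion

For a Brownian angular velocity with known isotropic noises, missing columns and sampling have different long-time effects. Under continuous observation, missing columns cost a factor that is bounded uniformly in the noise levels. Sampling at any fixed period makes the error unbounded. For $n\ge3$ that error is of order $t^{3/4}$, even with one column, because the diffusion of the rotation planes measures the aliased rates.

Theorem 1 is asymptotic, and its constants are not uniform in the sampling period. Its sharp constant, and the time at which the $t^{3/4}$ growth sets in for a short period, are not determined here.
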